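# Convex Links for Restricted Hypothesis Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many dimensions a link function needs in order to make a proper loss convex, once predictions are confined to a hypothesis class with $d$ parameters. We study the most favourable classes: under every data distribution the risk has a single stationary point and condition number at most $\kappa$, so gradient descent converges linearly from any start. The worst-case link dimension is $1$ when $d=1$ and $\kappa^{\Theta(d)}$ for every $d\ge2$. The upper bound does not depend on the number of classes or instances. The lower bound holds for every smooth strictly proper loss on at least $d+3$ classes, even for approximate and quasi-convex links. An exponential bound also holds for a binary logistic model with weight decay that has constant condition number and can be evaluated in polynomial time. In contrast, every smooth $d$-parameter family of class probabilities has link dimension at most $2d+1$ under a strictly proper loss designed for it.

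**Keywords:** Proper losses, Link functions, Hypothesis classes, Hidden convexity, Convex relaxations, Sign rank

## 1. Introduction

A loss is always minimised over some set of predictions. When that set is the whole probability simplex, Williamson, Vernet and Reid (2016) divide the design of a loss into two choices. A proper loss fixes the statistical problem, and a link function supplies coordinates in which the problem is convex. They close by asking how knowledge of a restricted hypothesis class should affect these choices.

This paper determines what the second choice costs for a restricted class. We fix the proper loss and the class, and look for coordinates on the class, independent of the data, in which the loss is convex. We allow any number of coordinates, so that overparametrisations and tight convex relaxations count as links. The least number that works is the *link dimension*.

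A class with many bad local minima can be expected to have large link dimension. The interesting classes are the *benign* ones, on which gradient descent quickly finds the best hypothesis under every distribution. Hidden convexity is a natural explanation for such behaviour, and with one parameter it is the only explanation. We show that for $d\ge2$ parameters and any condition number $\kappa$ above an absolute constant,

$$\kappa^{d/400}\ \le\ \text{largest link dimension of a }\kappa\text{-benign class}\ \le\ (12\kappa)^{3d}.$$

Thus a convex description always exists, but it can be exponentially larger than the problem that gradient descent solves. No smooth strictly proper loss on $d+3$ or more classes avoids this.

The order of the choices matters. For a family of class probabilities that is known in advance, a suitable strictly proper loss brings the link dimension down to $2d+1$. For restricted classes, then, the proper loss can have an exponential effect on the cost of convexity.

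### 1.1 Previous Work

Convexifying links were studied by Reid and Williamson (2010) for two classes, and by Williamson et al. (2016), Kamalaruban et al. (2015) and Lam et al. (2023) for more. These analyses treat one unrestricted prediction at a time. Finocchiaro and Frongillo (2018) showed, under regularity conditions, that elicitable scalar statistics can be elicited by convex losses.

For losses with finitely many predictions, the closest notion to ours is the *embedding dimension* of Finocchiaro et al. (2020, 2022), whose embeddings also preserve the Bayes risk. The general lower bounds for convex surrogates (Ramaswamy and Agarwal, 2016; Finocchiaro et al., 2021) measure the codimension of the set of distributions sharing an optimal prediction. For a benign class they give at most $d$.

Hidden convexity and the effect of parametrisations on landscapes are established topics in optimisation (Ben-Tal and Teboulle, 1996; Levin et al., 2022). Extension complexity gives exponential lower bounds for tractable problems, but restricts the formulation, for example to linear programs (Yannakakis, 1991; Rothvoss, 2017). Feldman et al. (2015) bound the dimension of general convex relaxations, starting from problems that are hard for statistical query algorithms such as gradient descent. Chornomaz et al. (2024) obtain bounds in terms of VC dimension. Our problems are easy for gradient descent, and we allow arbitrary convex sets and functions.

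Our lower bound borrows from the theory of sign rank. The counting argument is due to Alon et al. (1985), and was applied to linear embeddings of concept classes by Ben-David et al. (2002). Arbitrary signs on the incidences of points and lines were used by Alon et al. (2016) and Hatami et al. (2022). The new step here is to hide such signs in a loss whose risk remains well conditioned under every distribution.

| Attribute | Previous work | Present paper | Ref. |
|---|---|---|---|
| Existence of links | Canonical link, with dimension growing with the number of outcomes | Dimension $(12\kappa)^{3d}$ for any number of outcomes | §4 |
| Lower bounds for benign classes | Level-set methods give at most $d$ | $\kappa^{\Omega(d)}$ | §5 |
| Exponential bounds for convex formulations | Restricted formulations, or problems hard for gradient methods | Arbitrary convex links, for a model that is easy to evaluate and fit | §6 |
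| Choosing the loss given the class | Posed as a question | Dimension $2d+1$ for a single instance | §7 |

Table 1: Relation to earlier work.

### 1.2 Outline

In §2 we define links and benign losses. In §3 we characterise the link dimension, and in §4 we bound it from above. The main lower bound is in §5, and its efficiently computable version is in §6. In §7 we design a loss for a given class, and §8 concludes. Two proofs are deferred to Appendix A.

## 2. Formal Setup

Let $Z$ be a finite set of outcomes. A *loss* on a set $\Theta$ is a map $\ell\colon\Theta\to\mathbb R^Z$. For a distribution $p$ on $Z$, its risk and Bayes risk are

$$L(p,\theta):=p\cdot\ell(\theta),\qquad \underline L(p):=\inf_{\theta\in\Theta}L(p,\theta).$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\mathbb 1$ for the all-ones vector and $B$ for the closed unit ball of $\mathbb R^d$. Smooth means $C^\infty$, on a neighbourhood if the domain is closed.

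Let $\mathring\Delta^n$ be the open simplex on $n$ classes. A loss $\lambda\colon\mathring\Delta^n\to\mathbb R^n$ is *strictly proper* if $p\cdot\lambda(p)<p\cdot\lambda(q)$ for all distinct $p,q\in\mathring\Delta^n$. A *hypothesis class* on a finite instance space $X$ is a family of maps $f_\theta\colon X\to\mathring\Delta^n$, smooth in $\theta\in B$. It induces the *restricted loss* $\ell=\lambda\circ f$, with

$$Z=X\times[n],\qquad \ell_{(x,y)}(\theta):=\lambda_y(f_\theta(x)).$$

Then $L(p,\theta)$ is the full risk of $f_\theta$, and $\underline L(p)$ is the best risk in the class.

**Definition 1** *A* convex link *for $\ell$, of dimension $D$ and tolerance $\eta\ge0$, consists of a convex set $V\subseteq\mathbb R^D$, a map $\psi\colon\Theta\to V$ and convex functions $\phi_z\colon V\to\mathbb R$ such that*

$$\phi_z(\psi(\theta))\le\ell_z(\theta)\quad\forall z,\theta,\qquad\qquad p\cdot\phi(v)\ge\underline L(p)-\eta\quad\forall p,v.\tag{1}$$

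*In a* quasi-convex link *the $\phi_z$ need only have convex sublevel sets. The* link dimension *$\operatorname{link}(\ell)$ is the least dimension of a convex link with tolerance $0$.*

No continuity, injectivity or computability is required. If $\ell=\phi\circ\psi$ and $\psi$ is a bijection onto $V$, then (1) holds with $\eta=0$; this is a link in the usual sense. The definition also covers a many-to-one parametrisation $V\to\Theta$ that makes the loss convex, by taking $\psi$ to be a right inverse. It covers any outcome-by-outcome convex relaxation whose optimal value is correct for every $p$. Adding a constant to a partial loss changes nothing, and multiplying $\ell$ by a positive constant only rescales the tolerance.

Let $\Pi$ be the projection onto $B$, and let $G_p(\theta):=\Pi(\theta-\nabla L(p,\theta))$ be one step of gradient descent.

**Definition 2** *Let $\kappa\ge1$. A smooth loss on $B$ is* $\kappa$-benign at scale $1$ *if*

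1. *$\|D^2\ell_z\|\le1$ and $\|D^3\ell_z\|\le1$ on $B$ for all $z$; and*
2. *for every $p$ and $\theta$, either $|\theta-G_p(\theta)|\ge1/\kappa$ or $\nabla^2L(p,\theta)\succeq I/\kappa$.*

*It is $\kappa$-benign at scale $\omega>0$ if $\ell/\omega$ is $\kappa$-benign at scale $1$. It is* $\kappa$-benign *if this holds at some scale.*

This is the strict saddle condition of Ge et al. (2015) with the saddles forbidden, imposed for all distributions at once.

**Lemma 3** *Suppose $\ell$ is $\kappa$-benign at scale $1$. For every $p$, the map $G_p$ has exactly one fixed point $\theta_p$, and*

$$L(p,\theta)\ge\underline L(p)+\frac{|\theta-\theta_p|^2}{64\kappa^3}\quad\forall\theta\in B.\tag{2}$$

*From any start, gradient descent is within $\delta\in(0,1)$ of $\theta_p$ after $O(\kappa^4+\kappa\log(1/\delta))$ steps.*

The proof is in Appendix A.1.

## 3. Characterising the Link Dimension

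A link is a choice of features in which the Bayes risk can be certified one outcome at a time. The certificates resemble the supporting prices of Nisan and Segal (2006).

**Proposition 4** *Suppose $\ell$ is bounded below. Then $\operatorname{link}(\ell)\le D$ if and only if there is a map $\psi\colon\Theta\to\mathbb R^D$ with the following property. For every $p$ of full support there are affine functions $\chi_z$ on $\mathbb R^D$ such that, on $\Theta$,*

$$\chi_z\circ\psi\le\ell_z\quad\forall z,\qquad\qquad\sum_zp_z\,\chi_z\circ\psi\ge\underline L(p).\tag{3}$$

**Proof** ($\Rightarrow$) Extend each $\phi_z$ by $+\infty$ outside $V$. These functions have the same domain, so Fenchel duality (Rockafellar, 1970, Theorem 16.4) gives affine $\chi_z\le\phi_z$ with $\sum_zp_z\chi_z\equiv\inf_Vp\cdot\phi$. Now apply (1).

($\Leftarrow$) Let $V:=\operatorname{co}\psi(\Theta)$, and let $\phi_z$ be the supremum of all affine $\chi$ with $\chi\circ\psi\le\ell_z$. This function is convex, satisfies $\phi_z\circ\psi\le\ell_z$, and is therefore finite on $V$. The second inequality in (3) extends from $\psi(\Theta)$ to $V$, so $p\cdot\phi\ge\underline L(p)$ when $p$ has full support. Any other $p$ can be approached along a segment from the interior, and concavity of $\underline L$ gives the same inequality. ∎

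**Corollary 5** *Suppose $\ell$ is bounded below and every difference $\ell_z-\ell_{z'}$ is an affine function of a map $\psi\colon\Theta\to\mathbb R^D$. Then $\operatorname{link}(\ell)\le D$.*

**Proof** Take $\chi_z\circ\psi=\ell_z-p\cdot\ell+\underline L(p)$. ∎

In particular $\operatorname{link}(\ell)\le|Z|-1$, which is the canonical link. For the unrestricted simplex this bound equals the number of parameters. For restricted models the two can differ, even in classical examples.

**Example 6** The Cauchy location-scale likelihood is unimodal for nondegenerate samples (Copas, 1975). Up to a constant, its log loss is

$$\ell_z(\mu,\sigma)=\log\frac{(z-\mu)^2+\sigma^2}{\sigma}.$$

Restrict the observations to $Z=\{1,\dots,m\}$ and consider a convex link of dimension $D$ and tolerance $0$. For $z\ne z'$ we have $\ell_z+\ell_{z'}\ge2\log|z-z'|\ge0$, so $\phi_z+\phi_{z'}\ge0$.

Fix $R>2\log m$, and put $v_z:=\psi(z,e^{-R})$ and $S:=\operatorname{co}\{v_1,\dots,v_m\}$. Then $\phi_z(v_z)\le-R$, and $\phi_z\le R+2\log m$ on $S$. Hence $\phi_z<0$ on $\frac23v_z+\frac13S$, so these $m$ subsets of $S$ are disjoint. Comparing volumes, as in Danzer and Grünbaum (1962), gives $m\le3^D$. Thus no finite-dimensional link serves for all real observations.

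This example uses arbitrarily bad conditioning. We now bound the condition number.

## 4. Existence of Convex Links

With one parameter, the familiar argument for binary losses applies; confer Reid and Williamson (2010) and Finocchiaro and Frongillo (2018).

**Proposition 7** *If $d=1$ and $\ell$ is $\kappa$-benign, there is a diffeomorphism $\psi$ of $B$ onto an interval such that $\ell\circ\psi^{-1}$ is convex.*

**Proof** Fix $\theta$. If $p\cdot\ell'(\theta)=0$ then $p\cdot\ell''(\theta)>0$. So the convex hull of the points $(\ell_z'(\theta),\ell_z''(\theta))$ misses the ray $\{0\}\times(-\infty,0]$. Strict separation gives a number $\alpha$ with $\ell_z''(\theta)-\alpha\ell_z'(\theta)>0$ for all $z$. This condition is open in $\theta$ and convex in $\alpha$, so a partition of unity gives a smooth choice $\alpha(\theta)$. Solve $\psi''=\alpha\psi'$ with $\psi'>0$. The second derivative of $\ell_z\circ\psi^{-1}$ is then $(\ell_z''-\alpha\ell_z')/(\psi')^2>0$. ∎

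In general we can use piecewise quadratic features.

**Theorem 8** *Every $\kappa$-benign loss on $B\subset\mathbb R^d$ satisfies $\operatorname{link}(\ell)\le(12\kappa)^{3d}$.*

**Proof** Assume the scale is $1$. Put $\mu:=1/(64\kappa^3)$ and $\delta:=\mu/2$. Using a $\delta/2$-net, partition $B$ into at most $(9/\mu)^d$ cells of diameter at most $\delta$. Let the coordinates of $\psi$ span the functions that are polynomials of degree at most two on each cell. At most $3^d(9/\mu)^d=(12\kappa)^{3d}$ coordinates are needed.

Fix $p$. For each cell, let $\bar\theta$ be a point of its closure nearest to $\theta_p$. On that cell, define $\chi_z(\psi(\theta))$ to be the second-order Taylor polynomial of $\ell_z$ at $\bar\theta$, minus $\frac\delta6|\theta-\bar\theta|^2$. The Taylor remainder is at most $\frac\delta6|\theta-\bar\theta|^2$ in absolute value, and $|\theta-\bar\theta|\le2|\theta-\theta_p|$. Therefore

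$$\ell_z(\theta)-\mu|\theta-\theta_p|^2\le\chi_z(\psi(\theta))\le\ell_z(\theta).$$

Averaging over $z$ and using (2) gives (3). ∎

## 5. The Lower Bound

Our main result shows that Theorem 8 is sharp up to the constant in the exponent, whichever proper loss is used.

**Theorem 9** *There is an absolute constant $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $d\ge2$ and $n\ge d+3$, and let $\lambda$ be any smooth strictly proper loss on $n$ classes. Then there is a $d$-parameter hypothesis class $f$ such that*

1. *$\lambda\circ f$ is $\kappa$-benign at some scale $\omega$; and*
2. *every quasi-convex link for $\lambda\circ f$ with tolerance $\omega/\kappa$ has dimension at least $\kappa^{d/400}$.*

*If $d\ge3$ and $n\ge\kappa^d$, one can take a single instance and an embedding $f\colon B\to\mathring\Delta^n$.*

The requirement $n\ge d+3$ is nearly necessary. If the data consist of one instance $x$ with label distribution $f_\theta(x)$, then $\theta$ is stationary and the Hessian has rank at most $n-1$. So benign classes exist only when $n\ge d+1$.

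The construction uses a large family of affine subspaces in general position. Each subspace has two outcomes, whose losses carry opposite copies of an arbitrary pattern of signs. Gradient descent is never troubled by the patterns, but a link must represent all of them by half-spaces.

### 5.1 A Configuration of Points and Flats

In §5 and §6, $C$ denotes absolute constants. The number $s$ is the reciprocal of an integer and is smaller than a suitable absolute constant. Put

$$\tau:=s^{15},\qquad\gamma:=s^3\tau^2=s^{33},\qquad\varepsilon:=s\gamma=s^{34}.$$

Write $\theta=(t,\xi)$ with $t\in\mathbb R$ and $\xi=(a,b)\in\mathbb R^k\times\mathbb R^l$, where $k:=\lceil(d-1)/3\rceil\ge d/5$ and $l:=d-1-k$. Let $\mathcal A$ be a $2s$-separated subset of the ball of radius $1/16$ in $\mathbb R^k$. When $d=2$ we take $\mathcal A:=2s\mathbb Z\cap[0,1/16]$.

**Lemma 10** *There are a finite set $P\subset\frac14B$, affine maps $r_j\colon\mathbb R^d\to\mathbb R^{l+1}$ indexed by a finite set $J$, and points $\pi_j(\alpha)\in P$ for $j\in J$ and $\alpha\in\mathcal A$, such that:*

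1. *$|P|\le|J|\le s^{-31d}$.*
2. *$|r_j(0)|\le1$, $\|Dr_j\|\le2$, and the coefficients of $r_j$ are multiples of $\tau/d$.*
3. *The first coordinate of $r_j$ has the form $h_j(\theta)=t-m_j\cdot\xi-c_j$ with $|m_j|\le1$. If $d\ge3$ then $h_j=t$, and $t=0$ on $P$.*
4. *At the point $\pi_j(\alpha)$ we have $a=\alpha$, $h_j=0$ and $|r_j|^2\le\varepsilon$.*
5. *For $j\ne j'$, every $\theta$ and every unit vector $u$,*
$$|r_j(\theta)|+|r_{j'}(\theta)|+|Dr_j\,u|+|Dr_{j'}\,u|\ge\tau/4.$$

The proof is in Appendix A.2. The last property says that no two of the flats $\{r_j=0\}$ come close to sharing a line segment.

Define on $B$

$$F_j(\theta):=\frac{|r_j(\theta)|^2}{2-|\theta|^2}.$$

These functions and their first three derivatives are bounded by $C$. Write $r=r_j$ and $g=2-|\theta|^2\in[1,2]$, and let dots denote derivatives along a unit vector. Since $|\dot g/g|\le2$,

$$\ddot F_j=\frac2g\Big|\dot r-\frac{\dot g}{g}r\Big|^2+\frac{2|r|^2}{g^2}\ \ge\ \frac{|r|^2+|\dot r|^2}{18}.$$

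So each $F_j$ is convex, and part 5 of Lemma 10 gives

$$\nabla^2F_j+\nabla^2F_{j'}\succeq\frac{\tau^2}{1152}I\qquad(j\ne j').\tag{4}$$

### 5.2 Benign Losses from Arbitrary Signs

Fix a smooth function $\beta\colon[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Given signs $\sigma_j(\alpha)\in\{\pm1\}$, put

$$w_j(\theta):=\gamma\,\beta(2|\theta|)\sum_{\alpha\in\mathcal A}\sigma_j(\alpha)\,\beta(|a-\alpha|/s).$$

At most one term is nonzero at any point, so $\|D^iw_j\|\le C\gamma s^{-i}$ for $i\le3$. In particular $\|\nabla^2w_j\|\le Cs\tau^2$. Moreover $w_j=0$ where $|\theta|\ge\frac12$, and $w_j(\pi_j(\alpha))=\gamma\sigma_j(\alpha)$.

**Definition 11** *A* $\sigma$-loss *has outcomes $(j,+)$ and $(j,-)$ for each $j\in J$, and finitely many* spare *outcomes. Up to additive constants, its partial losses are*

$$\ell_{j,\pm}=Q_{j,\pm}+F_j\pm(Kh_j+w_j),\qquad\qquad\ell_z=Q_z+\Lambda_z\quad(z\text{ spare}).$$

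*Here $K\ge\varepsilon^{-2}$, each $\Lambda_z$ is linear with $|\partial_t\Lambda_z|\le2\varepsilon^2K$, and each function $Q$ is smooth on $B$ with*

$$Q(0)=0,\qquad|\nabla Q|\le4\varepsilon,\qquad\nabla^2Q\succeq\tfrac\varepsilon4I,\qquad\|D^2Q\|,\|D^3Q\|\le1.\tag{5}$$

**Lemma 12** *There is an absolute constant $C_1$ such that, for all signs $\sigma$, every $\sigma$-loss is $s^{-35}$-benign at scale $C_1$.*

**Proof** Choose $C_1$ to bound the second and third derivatives of the partial losses. It does not depend on $K$, because $h_j$ is affine.

Fix $p$ and put $\delta:=\sum_j(p_{j,+}-p_{j,-})$. Then

$$\nabla^2L(p,\theta)\succeq\frac\varepsilon4I+\sum_{j,\pm}p_{j,\pm}\nabla^2(F_j\pm w_j).$$

Match the mass on the $+$ outcomes with the mass on the $-$ outcomes, leaving mass $|\delta|$ unmatched. A matched pair $(j,+),(j',-)$ contributes a nonnegative multiple of

$$\nabla^2(F_j+F_{j'}+w_j-w_{j'}).$$

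This matrix is positive semidefinite. If $j=j'$, the last two terms cancel. If $j\ne j'$, the bound (4) dominates them. The unmatched mass contributes at least $-|\delta|I$, and its contribution is positive semidefinite where $|\theta|\ge\frac12$.

Hence $\nabla^2L(p,\theta)\succeq\frac\varepsilon8I\succeq C_1s^{35}I$, unless both $|\theta|<\frac12$ and $|\delta|>\varepsilon/8$. In that case

$$|\partial_tL(p,\theta)|\ge K|\delta|-2\varepsilon^2K-C\ge\frac1{16\varepsilon}-C\ge C_1.$$

The gradient step for $\ell/C_1$ then either has length at least $1$ or ends on the unit sphere. Either way it moves $\theta$ by at least $\frac12$. ∎

### 5.3 Links Must Represent the Signs

We use the following theorem of Warren (1968, Theorem 3). If $M\ge N$, then $M$ real polynomials of degree at most two in $N$ variables realise at most $(8eM/N)^N$ sign vectors in $\{\pm1\}^M$.

**Lemma 13** *There are signs $\sigma$ such that, for every $\sigma$-loss, every quasi-convex link with tolerance $\gamma/2$ has dimension $D>|\mathcal A|/16-1$.*

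**Proof** Consider any signs, any $\sigma$-loss and any such link, and take the additive constants to be zero. By (5), $|Q|\le4\varepsilon$. The uniform distribution on $(j,+)$ and $(j,-)$ therefore has Bayes risk at least $-4\varepsilon$, so

$$\tfrac12(\phi_{j,+}+\phi_{j,-})\ge-4\varepsilon-\gamma/2\quad\text{on }V.\tag{6}$$

If $\sigma_j(\alpha)=-1$, part 4 of Lemma 10 gives

$$\phi_{j,+}(\psi(\pi_j(\alpha)))\le5\varepsilon-\gamma<-4\varepsilon-\gamma/2.$$

If $\sigma_j(\alpha)=+1$, the same bound holds for $\phi_{j,-}$. By quasi-convexity these bounds extend to the convex hulls of the two sets of points, and by (6) the hulls are disjoint. They are compact, so there is an affine function $\chi_j$ with

$$\operatorname{sign}\chi_j(\psi(\pi_j(\alpha)))=\sigma_j(\alpha)\quad\forall\alpha\in\mathcal A.\tag{7}$$

Now fix the largest integer $D$ with $D+1\le|\mathcal A|/16$. If $D<0$ there is nothing to prove. A link of smaller dimension can be regarded as one of dimension $D$.

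The quantities $\chi_j(\psi(\pi_j(\alpha)))$ are $M=|J||\mathcal A|$ quadratic polynomials. Their variables are the coordinates of the points $\psi(\pi)$, $\pi\in P$, and the coefficients of the $\chi_j$. The number of variables is

$$N=D|P|+(D+1)|J|\le2(D+1)|J|\le M/8.$$

Since $8ey<2^y$ for $y\ge8$, Warren's theorem shows that (7) can hold for fewer than $2^M$ choices of $\sigma$. Any other choice has the required property. ∎

### 5.4 Realisation by a Given Proper Loss

**Proof (Theorem 9)** Put $s:=1/\lfloor\kappa^{1/35}\rfloor$, and for $d\ge3$ take $\mathcal A$ maximal. Then $|\mathcal A|\ge(32s)^{-k}\ge s^{-d/10}$. If $\kappa_0$ is large enough,

$$|\mathcal A|/16-1\ge\kappa^{d/400},\qquad s^{-35}\le\kappa,\qquad C_1/\kappa\le\gamma/2.$$

Take $\sigma$ from Lemma 13. By Lemmas 12 and 13, it suffices to find a class $f$ for which $\lambda\circ f$ is a positive multiple of a $\sigma$-loss.

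*Assigning the outcomes.* In the general case we use one instance for each $j\in J$. In the single-instance case that instance receives all of $J$. In both cases an instance receives a set $J'\subseteq J$ for which the functions $h_j$ have a common linear part $h(\theta)=t-m\cdot\xi$, and

$$n\ge2|J'|+d+1.$$

Name the first $2|J'|$ classes $(j,\pm)$, $j\in J'$. Let $S$ be the set of remaining classes, so that $|S|\ge d+1$.

*Canonical coordinates.* The map $(q,c)\mapsto\lambda(q)-c\mathbb 1$ is injective on $\mathring\Delta^n\times\mathbb R$. Indeed, suppose $(q,c)$ and $(q',c')$ have the same image and $q\ne q'$. Taking inner products with $q$ and with $q'$ gives both $c<c'$ and $c>c'$.

By the rank theorem, the derivative of this map is invertible for a dense set of $q$. Choose such a point $q_0$ with mass at most $\varepsilon^2$ outside $S$. The inverse function theorem gives smooth maps $q(v)$ and $\Phi(v)$ near $v=0\in\mathbb R^n$ with

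$$\lambda(q(v))=\lambda(q_0)+v+\Phi(v)\mathbb 1,\qquad q(0)=q_0,\quad\Phi(0)=0.\tag{8}$$

Properness gives $q\cdot D\lambda(q)=0$, so differentiating (8) yields $\nabla\Phi(v)=-q(v)$. Properness also gives $\Phi(v)+q_0\cdot v\ge0$. Hence $H:=\nabla^2\Phi(0)=-Dq(0)$ is positive semidefinite. It has rank $n-1$, and its kernel is spanned by $\mathbb 1$. Thus $|v|_H:=(v\cdot Hv)^{1/2}$ is a norm on $q_0^\perp$.

*The linear part.* Let $u\in q_0^\perp$ have $u_{j,\pm}=\pm1$ and be constant on $S$. That constant is at most $2\varepsilon^2$ in absolute value. The vectors $v$ supported on $S$ with $q_0\cdot v=u\cdot Hv=0$ form a space of dimension at least $d-1$. Choose a linear map $W$ from $\mathbb R^{d-1}$ into this space with $|W\xi|_H=|\xi|$, and put

$$A\theta:=\sqrt\varepsilon\,\Big(\frac{h(\theta)}{|u|_H}\,u+W\xi\Big)\in q_0^\perp.$$

Since $|m|\le1$,

$$\tfrac13\varepsilon|\theta|^2\ \le\ |A\theta|_H^2=\varepsilon\big(h(\theta)^2+|\xi|^2\big)\ \le\ 3\varepsilon|\theta|^2.\tag{9}$$

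*The class.* Let $g(\theta)\in\mathbb R^n$ have coordinates $g_{j,\pm}=F_j\pm w_j$ and vanish on $S$. For small $\rho>0$, let the prediction at this instance be

$$f_\theta:=q\big(\rho A\theta+\rho^2g(\theta)\big).$$

By (8),

$$\frac{\lambda(f_\theta)-\lambda(q_0)}{\rho^2}=\frac{A\theta}{\rho}+g(\theta)+Q_\rho(\theta)\mathbb 1,\qquad Q_\rho(\theta):=\frac{\Phi(\rho A\theta+\rho^2g(\theta))}{\rho^2}.\tag{10}$$

The numerator of $Q_\rho$ is smooth in $(\rho,\theta)$. It vanishes at $\rho=0$, and so does its $\rho$-derivative, because $q_0\cdot A\theta=0$. Hence, as $\rho\to0$,

$$Q_\rho\longrightarrow\tfrac12|A\theta|_H^2-q_0\cdot g(\theta)\quad\text{in }C^3(B).$$

The last term and its first three derivatives are bounded by $C\varepsilon^2$. By (9), $Q_\rho-Q_\rho(0)$ therefore satisfies (5) for small $\rho$.

Put $K:=\sqrt\varepsilon/(\rho|u|_H)$, which exceeds $\varepsilon^{-2}$ for small $\rho$. The $(j,\pm)$ coordinate of $A\theta/\rho$ equals $\pm Kh_j$ up to a constant. Its coordinates in $S$ are linear, with $t$-derivative at most $2\varepsilon^2K$ in absolute value.

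When there are several instances, use the same $q_0$, $u$ and $\rho$ for all of them, so that $K$ is the same. Then (10) shows that $\rho^{-2}\lambda\circ f$ is a $\sigma$-loss.

Finally, $(f_\theta-q_0)/\rho$ converges in $C^3(B)$ to the injective linear map $-HA$. So $\theta\mapsto f_\theta$ is an embedding for small $\rho$. ∎

## 6. A Hard Class That Is Easy to Evaluate

The signs in Lemma 13 may take exponentially many bits to describe, and one might suspect that the link dimension merely reflects this. The next result rules that out. It also uses only two classes, at the price of weight decay.

**Theorem 14** *There are absolute constants $\varepsilon,\eta,c,\kappa_1>0$ such that, for every sufficiently large $d$, there are a finite set $X$ of strings of length $\operatorname{poly}(d)$ and a score function $v_\theta(x)$, $\theta\in B$, with the following properties. Let*

$$\ell_{(x,y)}(\theta):=\log\big(1+e^{-y\,v_\theta(x)}\big)+\tfrac\varepsilon2|\theta|^2,\qquad y\in\{\pm1\}.$$

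1. *The score and its gradient can be computed from $\theta$ and $x$ in time polynomial in $d$ and the number of bits of precision.*
2. *The partial losses and their gradients are bounded by an absolute constant, and $\ell$ is $\kappa_1$-benign at an absolute scale.*
3. *Every convex link for $\ell$ with tolerance $\eta$ has dimension at least $2^{cd}$.*

By Lemma 3, gradient descent minimises the empirical risk of any sample to accuracy $\delta$ in $O(1+\log(1/\delta))$ passes, independently of $d$.

We replace counting by a spectral argument in the spirit of Forster (2002). We use two known results.

- There is $c_0>0$ such that, for every large $k$, some binary code of length $k$ has at least $2^{c_0k}$ words and can be decoded from $c_0k$ errors in polynomial time (Justesen, 1972).
- If $Y_j$ are independent positive semidefinite $N\times N$ matrices with $\|Y_j\|\le R$, then $\mathbb E\|\sum_jY_j\|\le(e-1)\|\sum_j\mathbb EY_j\|+R\log N$ (Tropp, 2015, Theorem 5.1.1).

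**Proof** *The model.* Let $\mathcal A$ be such a code, written with entries $\pm1/(16\sqrt k)$. Fix a small absolute constant $s$ such that $\mathcal A$ is $2s$-separated and $256s^2\le c_0$. For sets $T_j\subseteq[k]$ to be chosen, let

$$\sigma_j(\alpha):=\prod_{i\in T_j}\operatorname{sign}\alpha_i.$$

The instances are the pairs $x=(j,\pm)$, each written as the coefficients of $r_j$, the set $T_j$ and a sign. With $K:=\varepsilon^{-2}$ and a constant $R$, put

$$g_x:=F_j\pm(Kt+w_j),\qquad v_\theta(x):=-R-g_x(\theta).$$

If $|a-\alpha|<s$, then $a$ and $\alpha$ differ in sign in at most $256s^2k$ coordinates. Decoding the signs of $a$ therefore finds the only term of $w_j$ that can be nonzero. This proves part 1.

The logistic loss of label $-1$ is $e_x:=\log(1+e^{-R-g_x})$, and that of label $+1$ is $R+g_x+e_x$. The function $g_x$ and its first three derivatives are bounded by an absolute constant. So a large absolute $R$ makes the first three derivatives of $e_x$ at most $\varepsilon/2$ in norm. Then $\ell$ is a $\sigma$-loss, with $Q=\frac\varepsilon2|\theta|^2+e_x-e_x(0)$ and with the labels $-1$ as spare outcomes. Part 2 follows from Lemma 12.

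*The signs.* Let $m:=|\mathcal A|$. Call $j$ and $\pi$ *incident* if $\pi=\pi_j(\alpha)$ for some $\alpha$, and in that case write $\sigma_{j\pi}:=\sigma_j(\alpha)$. Let $\deg\pi$ count the indices incident to $\pi$, and let

$$P':=\{\pi\in P:\deg\pi\ge m/2\}.$$

There are $m|J|$ incidences. Since $|P|\le|J|$, at least half of them involve $P'$.

Define $y_j\in\mathbb R^{P'}$ by $y_j(\pi):=\sigma_{j\pi}/\sqrt{\deg\pi}$ if $j$ and $\pi$ are incident, and $y_j(\pi):=0$ otherwise. Then $|y_j|^2\le2$. Choose the sets $T_j$ independently and uniformly. For fixed $j$ the signs $\sigma_j(\alpha)$ are orthonormal random variables, so $\sum_j\mathbb E\,y_jy_j^\top=I$. By the matrix inequality above, we can fix the $T_j$ so that

$$\Big\|\sum_jy_jy_j^\top\Big\|\le2+2\log|P|\le Cd.\tag{11}$$

*The bound.* Take a convex link of dimension $D$ and tolerance $\eta:=\gamma/2$, and normalise the additive constants as in Lemma 13. By (6) and Fenchel duality, there are affine functions $\chi_{j,\pm}\le\phi_{j,\pm}$ with $\chi_{j,+}+\chi_{j,-}\ge-8\varepsilon-\gamma$.

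The matrix $U_{j\pi}:=\chi_{j,+}(\psi(\pi))+\gamma/2$ has rank at most $D+1$. Since $t=0$ on $P$, the inequalities $\chi_{j,\pm}\circ\psi\le\ell_{j,\pm}$ give

$$|U_{j\pi}-w_j(\pi)|\le F_j(\pi)+12\varepsilon+\gamma/2.$$

Hence $|U_{j\pi}|\le C$ for all pairs, and $\sigma_{j\pi}U_{j\pi}\ge\gamma/4$ for incident pairs.

Define $u_j\in\mathbb R^{P'}$ by $u_j(\pi):=U_{j\pi}\sqrt{\deg\pi}$. These vectors satisfy $|u_j|^2\le Cm|J|$ and span a space $E$ of dimension at most $D+1$. Let $\Pi_E$ be the projection onto $E$. By (11), $\sum_j|\Pi_Ey_j|^2\le Cd(D+1)$. The Cauchy–Schwarz inequality now gives

$$\frac{\gamma m|J|}{8}\le\sum_jy_j\cdot u_j=\sum_j(\Pi_Ey_j)\cdot u_j\le C\sqrt{d(D+1)}\,\sqrt m\,|J|.$$

Thus $D+1\ge\gamma^2m/(Cd)$. Since $\gamma$ is an absolute constant and $m\ge2^{c_0d/5}$, part 3 follows. ∎

## 7. Designing the Loss for the Class

In Theorem 9 the loss is chosen before the class. We now reverse the order, in the setting of a single instance.

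**Theorem 15** *For every smooth embedding $f\colon B\to\mathring\Delta^n$ there is a smooth strictly proper loss $\lambda$ with $\operatorname{link}(\lambda\circ f)\le2d+1$.*

**Proof** By the projection argument of Whitney (1936), there is a linear map $T\colon\mathbb R^n\to\mathbb R^D$ with $D\le2d+1$ such that $T\circ f$ is an embedding. Using submanifold charts and a partition of unity, choose a smooth map $E\colon\mathbb R^D\to\mathbb R^n$ with $E(Tf_\theta)=f_\theta$ for all $\theta\in B$. For $\delta>0$ put

$$\Omega(q):=|Tq|^2+\delta\,|q-E(Tq)|^2.$$

On the simplex, the second derivative of $\Omega$ along a vector $u$ is at least

$$2|Tu|^2+\delta|u|^2-\delta C_E|Tu|^2,$$

where $C_E$ does not depend on $\delta$. So $\Omega$ is strictly convex for small $\delta$. Its Bregman representation

$$\lambda_y(q):=-\Omega(q)-\nabla\Omega(q)\cdot(e_y-q)$$

is then a smooth strictly proper loss, where $e_y$ is the $y$th unit vector.

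The second term of $\Omega$ and its gradient vanish on the class. Hence

$$\lambda_y(f_\theta)=|Tf_\theta-Te_y|^2-|Te_y|^2.\tag{12}$$

The differences of these functions are linear in $Tf_\theta$, and Corollary 5 applies. ∎

**Corollary 16** *Let $\kappa\ge\kappa_0$, $d\ge3$ and $n\ge\kappa^d$. For every smooth strictly proper loss $\lambda$ on $n$ classes there are an embedding $f\colon B\to\mathring\Delta^n$ and a second smooth strictly proper loss $\tilde\lambda$ such that*

1. *$\lambda\circ f$ is $\kappa$-benign and $\operatorname{link}(\lambda\circ f)\ge\kappa^{d/400}$; and*
2. *$\tilde\lambda\circ f$ is strongly convex under an invertible link onto a convex subset of $\mathbb R^d$.*

**Proof** Take the single-instance class of §5.4, and let $\rho T$ be a fixed left inverse of $-HA$. As $\rho\to0$, the map $\theta\mapsto Tf_\theta-Tq_0$ converges to the identity in $C^2(B)$. For small $\rho$ it is therefore a diffeomorphism onto a body with positively curved boundary, which is convex. Construct $\tilde\lambda$ from this $T$ as in Theorem 15. By (12), $\psi(\theta):=Tf_\theta$ is the required link. ∎

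## 8. Conclusions

Once the hypothesis class is restricted, the cost of convexity depends on the proper loss as well as on the link. Success of gradient descent under every distribution does not imply a convex description of subexponential dimension.

The main results are:

- The worst-case link dimension of a $\kappa$-benign class is $1$ for one parameter and $\kappa^{\Theta(d)}$ for $d\ge2$ parameters (Proposition 7, Theorems 8 and 9).
- The lower bound holds for every smooth strictly proper loss on at least $d+3$ classes, and for approximate and quasi-convex links (Theorem 9).
- An exponential bound holds for a binary logistic model with weight decay that can be evaluated and fitted in polynomial time (Theorem 14).
- On a single instance, choosing the proper loss after the class reduces the link dimension to at most $2d+1$ (Theorem 15 and Corollary 16).

The lower bounds concern formulations that preserve the best risk in the class, up to the stated tolerance. They do not cover surrogates that preserve only the minimiser, or relaxations that enlarge the class and lower its risk. The hard classes are constructed for the purpose, and the instance set in Theorem 14 is obtained by a probabilistic argument.

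We have not optimised the constants in the exponents, and their sharp values remain to be found. It would also be useful to know which classes with many instances admit a counterpart of Theorem 15, since one loss on the simplex must then serve every instance.

## Appendix A. Deferred Proofs

### A.1 Proof of Lemma 3

Write $F:=L(p,\cdot)$, $G:=G_p$, $R(\theta):=|\theta-G(\theta)|$ and $r:=1/(2\kappa)$. Let $N(\theta):=\{\theta'\in B:|\theta'-\theta|\le r\}$. Since $\|\nabla^2F\|\le1$, the projection inequality gives

$$F(G(\theta))\le F(\theta)-\tfrac12R(\theta)^2.\tag{13}$$

Suppose $R(\theta)\le r^2$. Then $\nabla^2F(\theta)\succeq2rI$, so $rI\preceq\nabla^2F\preceq I$ on $N(\theta)$. Hence $G$ is $(1-r)$-Lipschitz on $N(\theta)$. It maps $N(\theta)$ into itself, because $(1-r)r+r^2=r$. So $N(\theta)$ contains a fixed point that attracts all of $N(\theta)$.

*Uniqueness.* By (13), every orbit reaches a point with $R\le r^2$, and hence converges to a fixed point. Every fixed point attracts a neighbourhood of itself, so its basin is open in $B$. The basins partition the connected set $B$. There is therefore exactly one fixed point $\theta_p$. Every local minimiser of $F$ on $B$ is a fixed point, so $\theta_p$ is the global minimiser and the only local one.

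*Growth.* On $N(\theta_p)$, strong convexity gives $F(\theta)-F(\theta_p)\ge\frac r2|\theta-\theta_p|^2$. The minimum of $F$ over $\{\theta\in B:|\theta-\theta_p|\ge r\}$ is attained at distance exactly $r$, since otherwise there would be a second local minimiser. On that set we thus have $F-F(\theta_p)\ge r^3/2=1/(16\kappa^3)$. Since $|\theta-\theta_p|\le2$, this proves (2).

*Convergence.* The point $G(\theta)$ minimises over $y\in B$ the function

$$F(\theta)+\nabla F(\theta)\cdot(y-\theta)+\tfrac12|y-\theta|^2,$$

which lies between $F(y)$ and $F(y)+|y-\theta|^2$. So after one step $F\le F(\theta_p)+4$. Outside $N(\theta_p)$ we have $R>r^2$, and by (13) each step there lowers $F$ by at least $r^4/2$. The orbit thus enters $N(\theta_p)$ within $O(\kappa^4)$ steps, and then contracts at rate $1-r$. ∎

### A.2 Proof of Lemma 10

*The case $d\ge3$.* Here $1\le k\le l$ and $l-k+1\ge d/5$. We first construct a set $\mathcal M$ of $l\times k$ matrices of norm at most $1$ such that

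$$|(M-M')a|\ge\tau|a|\quad\forall a,\ \forall M\ne M',\qquad\qquad|\mathcal M|\ge40^{-d}\tau^{-d/5}.\tag{14}$$

Take a maximal family of matrices of norm at most $\frac12$ whose differences have least singular value at least $2\tau$. It is finite, since the first columns are separated.

Let $M:=\Gamma/(8\sqrt l)$, where $\Gamma$ has independent standard Gaussian entries. Since $\mathbb E\|\Gamma\|\le\sqrt k+\sqrt l$, we have $\|M\|\le\frac12$ with probability at least $\frac12$. The unit sphere of $\mathbb R^k$ has a $\tau$-net of size at most $2k(3/\tau)^{k-1}$. When $\|M\|\le\frac12$, maximality gives a member $M'$ of the family and a net point $a$ with $|(M-M')a|\le3\tau$.

For fixed $M'$ and $a$, the last event has probability at most $(40\tau)^l$. To see this, multiply the maximum density of $Ma$ by the volume of a ball of radius $3\tau$, using the bound $(2\pi e/l)^{l/2}$ for the unit ball. A union bound shows that the family has at least $40^{-d}\tau^{-(l-k+1)}$ members. Rounding the entries to multiples of $\tau/d$ moves each matrix by at most $\tau/4$ in norm, and gives (14).

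Let $\mathcal C$ be a maximal $\tau$-separated subset of $(\tau/d)\mathbb Z^l$ within the ball of radius $1/16$. It is a $2\tau$-net of that ball, so $(32\tau)^{-l}\le|\mathcal C|\le\tau^{-l}$. Let $\mathcal B$ be an $s^2\tau$-net of the ball of radius $1/8$ in $\mathbb R^l$, contained in that ball, with $|\mathcal B|\le(s^2\tau)^{-l}$. Put

$$J:=\mathcal M\times\mathcal C,\qquad P:=\{0\}\times\mathcal A\times\mathcal B,\qquad r_{(M,c)}(t,a,b):=(t,\ b-Ma-c).$$

Let $\pi_{(M,c)}(\alpha):=(0,\alpha,b)$, where $b\in\mathcal B$ is nearest to $M\alpha+c$. Since $(s^2\tau)^2=\varepsilon$, parts 2, 3 and 4 hold.

For part 1, use $|\mathcal A|\le s^{-k}$, $|\mathcal M|\le(3/\tau)^l$ and $\tau^{-d/5}=s^{-3d}$. These give

$$|P|\le s^{-2d}\tau^{-l}\le1280^{-d}s^{-3d}\tau^{-l}\le|J|\le(3/\tau^2)^d\le s^{-31d}.$$

*The case $d=2$.* We use the grid of Elekes (2002). Put

$$\mathcal M:=\tau\mathbb Z\cap[0,1],\qquad\mathcal C:=\tau\mathbb Z\cap[0,\tfrac1{16}],\qquad P:=\big(s\tau\mathbb Z\cap[0,\tfrac18]\big)\times\mathcal A.$$

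Let $J:=\mathcal M\times\mathcal C$, $r_{(M,c)}(t,a):=t-Ma-c$ and $\pi_{(M,c)}(\alpha):=(M\alpha+c,\alpha)$. This point lies in $P$ because $1/s$ is an integer. Since $|P|\le s^{-2}\tau^{-1}\le\tau^{-2}/16\le|J|\le s^{-62}$, parts 1 to 4 hold.

*Part 5, in both cases.* Let $j=(M,c)$ and $j'=(M',c')$ be distinct. If $M=M'$, then $|r_j-r_{j'}|=|c-c'|\ge\tau$ everywhere. Otherwise let $u_a$ be the $a$-component of $u$. If $|u_a|\ge\frac14$, then

$$|Dr_j\,u-Dr_{j'}\,u|=|(M-M')u_a|\ge\tau/4.$$

If $|u_a|<\frac14$, the remaining components of $u$ have norm at least $\frac34$, so $|Dr_j\,u|\ge\frac12$. ∎
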